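# A Short Proof for Model Checking Parameterized Asynchronous Shared-Memory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader and an arbitrary finite number of identical contributors share one finite-valued read/write register, without locks. Durand-Gasselin, Esparza, Ganty and Majumdar proved that checking such a system against a Büchi automaton over the leader's actions is NP-complete for a finite-state or pushdown leader with finite-state contributors, and is PSPACE-hard and in NEXPTIME when all processes are pushdown machines. The hard step is their Reduction Theorem, which bounds the part of its stack that a contributor must remember.

We give a short, self-contained proof of these upper bounds and of the Reduction Theorem, with the same constant. It rests on two subword conditions that concern one contributor action at a time. One further argument gives the PSPACE upper bound of Fortin, Muscholl and Walukiewicz. As in the original proof, the complexity lower bounds are inherited from reachability.

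## 1 Introduction

We consider liveness verification for the *parameterized asynchronous shared-memory systems* of Hague [6]. One *leader* and any finite number of anonymous *contributors* access a common register. Each access is a single read or a single write. The problem MC(D, C) asks whether, for some number of contributors, the leader can perform an infinite sequence of actions accepted by a given Büchi automaton. Here D and C are the classes of machines allowed for the leader and the contributors: finite-state machines (FSM) or pushdown machines (PDM).

Durand-Gasselin, Esparza, Ganty and Majumdar [3] showed that MC(FSM, FSM) and MC(PDM, FSM) are NP-complete, and that MC(PDM, PDM) is PSPACE-hard and in NEXPTIME. The last bound comes from their Reduction Theorem: a contributor with states $Q$ and stack alphabet $\Gamma$ may forget all but its top $2|Q|^2|\Gamma|+1$ stack symbols without changing the answer. Their proof distributes each contributor run over many runs that use little stack up to a given time. The number of these runs grows with the time bound. To obtain a finite system, the runs have to be kept synchronized, compared at distant times, and spliced until two multisets of configurations agree.

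The proof given here never compares the configurations of two contributors. It asks only two things of a sequence of register operations:

- Each contributor action can be reached by a contributor following a subword of the past.
- Each contributor action that recurs forever can be repeated forever by a contributor following a subword of the sequence.

Every real execution has these properties. For finite-state contributors they also suffice for the existence of an execution: we make the sequence ultimately periodic and assign one contributor to each residue class of positions. Since each property concerns a single action, a pushdown contributor can skip any part of its run that it does not need for that action. This gives the Reduction Theorem.

The upper bounds use only textbook algorithms for context-free languages and Savitch's theorem [8]. They need neither Parikh images, nor Presburger arithmetic, nor an algorithm for safety.

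*Related Work.* Duplicating contributor actions, keeping one witness for each first write, and passing to subwords are the established tools for safety in this model. They are due to Hague [6], Esparza, Ganty and Majumdar [4], and La Torre, Muscholl and Walukiewicz [7]. From [3] we take the growing set of populated states, the restriction of a PDM to the top of its stack, and the pumping argument with three repetitions (Lemma 6 there). What we need of these is proved below.

The closest notion to ours is the *ω-supported loop* of Fortin, Muscholl and Walukiewicz [5], from whom we borrow the word "support". They attach to a loop of the leader one contributor loop for each value that contributors write, and let groups of copies take turns. With this they prove that MC(PDM, PDM) is PSPACE-complete. Their proof starts from the Reduction Theorem and calls the PSPACE algorithm for reachability, so it contains the proof of [3]. For finite-state processes, Chini, Meyer and Saivasan [2] detect cycles through the strongly connected components of the contributor, and our condition (R2) is of that kind.

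The new step is to define support for arbitrary infinite words, before any periodicity or stack bound is available. It can then be used to prove the Reduction Theorem. The complexity bounds themselves are those of [3] and [5].

## 2 Formal Model: Non-Atomic Networks

### 2.1 Words and machines

A set of positions of a finite or infinite word *spells* the word formed by its letters, in order. We write $u\sqsubseteq v$, and call $u$ a *subword* of $v$, if some set of positions of $v$ spells $u$.

A PDM has a finite set $Q$ of states, an initial state $q_0$, and a stack alphabet $\Gamma$ containing $\bot$. A *configuration* is a word $qw\in Q\Gamma^*$, with the top of the stack on the left. Its *head* consists of the state and the top symbol. A *rule* applies to a given head and is labelled by a letter. It sets the state and either pushes one symbol other than $\bot$, pops one symbol, or leaves the stack unchanged. (The last option is absent from [3]. Allowing it only strengthens the upper bounds.) No rule applies to an empty stack.

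The language $L(P)$ of a PDM $P$ consists of the labels of its infinite runs from $q_0\bot$. A *trace* of $P$ is a finite or infinite prefix of a word of $L(P)$. An FSM is a PDM that never changes its stack, and a *one-counter machine* is a PDM with $|\Gamma|=2$.

An FSM is *non-blocking* if every state has an outgoing transition. Every path from its initial state is then labelled by a trace. An FSM with nonempty language becomes non-blocking, with the same language, when we delete the states from which no infinite path starts.

### 2.2 Non-atomic networks

Fix a finite set $\mathcal G$ of values. The actions of the leader and of the contributors are
$$\Sigma_D=\{r_d(g),w_d(g)\mid g\in\mathcal G\},\qquad \Sigma_C=\{r_c(g),w_c(g)\mid g\in\mathcal G\},$$
and $\Sigma=\Sigma_D\cup\Sigma_C$. A word over $\Sigma$ is *legal* if every read is preceded by a write and returns the value of the latest write. Its *contributor positions* are those that carry a letter of $\Sigma_C$.

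Fix a PDM $D$ and a Büchi automaton $A$, both over $\Sigma_D$.

**Definition 1.** A *script* is a legal word of $\Sigma^\omega$ whose projection onto $\Sigma_D$ lies in $L(D)\cap L(A)$. Given a PDM $C$ over $\Sigma_C$, an *execution* is a script whose contributor positions can be partitioned into finitely many sets $I_1,\dots,I_k$, each spelling a trace of $C$. Here $k\ge1$ and the sets may be empty. We write $\mathcal N(C)$ for the set of executions.

In the notation of [3], $\mathcal N(C)$ is $L(A)\parallel L(D)\parallel\mathcal S\parallel\between_\infty L(C)$. The stuttering property of [3, 4] says that the sets $I_j$ need not be disjoint.

**Lemma 1 (Covering Lemma).** *Suppose that the set of contributor positions of a script is a union of sets $I_1,\dots,I_k$, $k\geq 1$, each spelling a trace of $C$. Then $\mathcal N(C)\neq\emptyset$.*

*Proof.* Replace each contributor position by consecutive copies of it, one for each set that contains it, and give each of these sets its own copy. Repeating a read or a write preserves legality, and the projection onto $\Sigma_D$ is unchanged. ∎

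### 2.3 The model-checking problem

For classes D and C of machines, MC(D, C) is the following problem.

**Given:** a leader $D$ in D, a contributor $C$ in C, and a Büchi automaton $A$ over $\Sigma_D$.

**Decide:** whether $\mathcal N(C)\ne\emptyset$.

Scripts do not depend on $C$. They have the usual lasso decomposition of Büchi pushdown languages [1].

**Lemma 2.** *From $D$ and $A$ one can compute in polynomial time a list of pairs of context-free languages $\mathit{Stem}_h,\mathit{Loop}_h\subseteq\Sigma^+$, given by grammars, such that the set of scripts is $\bigcup_h \mathit{Stem}_h\,\mathit{Loop}_h^{\,\omega}$, and*
$$\mathit{Stem}_h\,\mathit{Loop}_h\subseteq \mathit{Stem}_h,\qquad \mathit{Loop}_h\,\mathit{Loop}_h\subseteq \mathit{Loop}_h .$$

*Proof.* Let $P$ be the product of $D$, $A$ and the register. On a letter of $\Sigma_C$, it only tests or updates the register. Call a step *accepting* if it has a letter of $\Sigma_D$ and enters an accepting state of $A$. The scripts are the labels of the runs of $P$ with infinitely many accepting steps.

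Let $h$ range over the heads of $P$. Let $\mathit{Stem}_h$ consist of the nonempty words leading from the initial configuration to one with head $h$. Let $\mathit{Loop}_h$ consist of the words leading from $h$, viewed as a configuration with one stack symbol, through an accepting step to a configuration with head $h$. Both are accepted by pushdown automata of polynomial size. A run from $h$ can be replayed on top of any stack. This gives the two inclusions, and shows that all words of $\mathit{Stem}_h\mathit{Loop}_h^{\,\omega}$ are scripts.

Conversely, take an accepting run on a script. At infinitely many positive times the stack height is at most every later height, so that the top symbol is never popped. Infinitely many of these times have the same head $h$. Cut the run at an infinite sequence of them, chosen so that any two are separated by an accepting step. ∎

## 3 MC(FSM, FSM) and MC(PDM, FSM) are NP-complete

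Section 3.1 defines support for arbitrary contributors. Section 3.2 shows that it characterizes nonemptiness for finite-state contributors, and derives the algorithm.

### 3.1 Supported scripts

**Definition 2.** A PDM $C$ *supports* a script $s$ if the following hold for every $a\in\Sigma_C$.

- **(S1)** For every prefix $xa$ of $s$, there is $u\sqsubseteq x$ such that $ua$ is a trace of $C$.
- **(S2)** If $a$ occurs infinitely often in $s$, then it occurs infinitely often in some $v\in L(C)$ with $v\sqsubseteq s$.

**Lemma 3.** *A PDM $C$ supports every execution in $\mathcal N(C)$.*

*Proof.* For (S1), take the contributor that owns the given occurrence of $a$. For (S2), one of the finitely many contributors owns infinitely many occurrences of $a$. ∎

*Example.* Let $L(C)=\{w_c(1)\,r_c(2)^\omega\}$, and consider the script $(w_d(0)\,w_c(1)\,r_d(1))^\omega$. It satisfies (S1), and each of its prefixes can be executed by enough contributors. It violates (S2), and finitely many contributors cannot execute all of it.

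### 3.2 Realizing supported scripts

Let $C$ be a non-blocking FSM. We use the following notation, for $x,y\in\Sigma^*$ and $a\in R\subseteq\Sigma_C$:

- $\mathit{Reach}(x)$ is the set of states that $C$ can reach from $q_0$ on a subword of $x$;
- $\mathit{Cyc}(a,R)$ is the set of states with a path to themselves labelled by a word of $aR^*$;
- $\mathit{Cont}(y)$ is the set of letters of $\Sigma_C$ that occur in $y$.

A word $x$ is *$R$-ready* if it satisfies two conditions.

- **(R1)** For every prefix $x'a$ of $x$ with $a\in\Sigma_C$, some state of $\mathit{Reach}(x')$ has an outgoing $a$-transition.
- **(R2)** For every $a\in R$, the set $\mathit{Reach}(x)$ meets $\mathit{Cyc}(a,R)$.

**Theorem 1 (Support Theorem).** *For a non-blocking FSM $C$, the following are equivalent.*

1. *$\mathcal N(C)\neq\emptyset$.*
2. *$C$ supports some script.*
3. *There are $h$, $x\in \mathit{Stem}_h$ and $y\in \mathit{Loop}_h$ such that $x$ is $\mathit{Cont}(y)$-ready.*

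*Proof.* (1)⇒(2) is Lemma 3.

(2)⇒(3). Write a supported script as $s=x_0y_1y_2\cdots$, with $x_0\in \mathit{Stem}_h$ and all $y_i\in \mathit{Loop}_h$. Let $R$ be the set of letters of $\Sigma_C$ that occur infinitely often in $s$.

For $a\in R$, take a run of $C$ on the word $v$ given by (S2). It takes infinitely many $a$-transitions from some state $p_a$. As $v\sqsubseteq s$, all but finitely many letters of $v$ are in $R$, so $p_a\in \mathit{Cyc}(a,R)$. Moreover, $p_a\in \mathit{Reach}(x)$ for every sufficiently long prefix $x$ of $s$.

Choose $x=x_0y_1\cdots y_i$ long enough for every $a\in R$, and long enough to contain all occurrences of letters of $\Sigma_C\setminus R$. Then choose $j>i$ so that $y=y_{i+1}\cdots y_j$ contains every letter of $R$. Now $x\in\mathit{Stem}_h$, $y\in\mathit{Loop}_h$, $\mathit{Cont}(y)=R$, and (R2) holds. Condition (R1) follows from (S1).

(3)⇒(1). We cover the contributor positions of the script $xy^\omega$ by finitely many sets that spell traces. By (R1), each contributor position of $x$ is the last element of such a set.

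For the remaining positions, let $R=\mathit{Cont}(y)$. By (R2), for each $a\in R$ there are $u_a\sqsubseteq x$ and $z_a\in R^*$ with
$$u_a(a\,z_a)^\omega\in L(C).$$
Let $\ell$ be a positive multiple of $|y|$ with $\ell>|z_a|\,|y|$ for all $a\in R$. Consider a contributor position $i$ with $|x|<i\le|x|+\ell$, and let $a$ be its letter. All the positions
$$i,\quad i+\ell,\quad i+2\ell,\quad\dots$$
carry $a$, and each gap between them has at least $|z_a|\,|y|$ positions. Any $|y|$ consecutive positions after $x$ contain every letter of $R$, so $z_a$ is a subword of each gap. Hence the whole progression lies in one set spelling $u_a(az_a)^\omega$.

These at most $\ell$ progressions contain all contributor positions after $x$. The Covering Lemma applies, with the single set $\emptyset$ if the script has no contributor position. ∎

**Theorem 2.** *MC(FSM, FSM) and MC(PDM, FSM) are NP-complete.*

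*Proof.* Hardness is inherited from reachability (Appendix A.1). For membership, reject if $L(C)=\emptyset$, and otherwise make $C$ non-blocking. We test condition (3) of Theorem 1.

Write $\mathit{post}_a(X)$ for the set of $a$-successors of a set $X$ of states of $C$. It is empty for $a\in\Sigma_D$. Then
$$\mathit{Reach}(xa)=\mathit{Reach}(x)\cup \mathit{post}_a(\mathit{Reach}(x)).$$
Guess $h$, a set $R=\{a_1,\dots,a_r\}\subseteq\Sigma_C$, and a chain $\{q_0\}=X_0\subsetneq\dots\subsetneq X_m$ of sets of states of $C$.

Build a finite automaton with states $X_0,\dots,X_m$, initial state $X_0$ and final state $X_m$. On $a$, it moves from $X$ to $X\cup \mathit{post}_a(X)$, provided that this set is in the chain and that either $a\in\Sigma_D$ or $\mathit{post}_a(X)\ne\emptyset$. Every word $x$ it accepts satisfies (R1) and has $\mathit{Reach}(x)=X_m$. Conversely, every word satisfying (R1) is accepted for some chain. It therefore suffices to check that

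- (i) $\mathit{Stem}_h$ contains a word accepted by this automaton;
- (ii) $X_m$ meets $\mathit{Cyc}(a,R)$ for each $a\in R$;
- (iii) $\mathit{Loop}_h$ contains a word $y$ with $\mathit{Cont}(y)=R$.

Since $\mathit{Loop}_h$ is closed under concatenation, (iii) holds iff $\mathit{Loop}_h$ meets $\Delta^*a_1\Delta^*\cdots a_r\Delta^*$, where $\Delta=\Sigma_D\cup R$. So (i) and (iii) are emptiness tests for grammars of polynomial size, and (ii) is a graph search. ∎

## 4 MC(PDM, PDM) is in NEXPTIME

Let $C$ now be a PDM with states $Q$ and stack alphabet $\Gamma$. We recall the finite-state restriction of $C$ from [3]. We then show that a large enough restriction supports every script that $C$ supports.

### 4.1 An FSM for the top of the stack

**Definition 3.** For $K\ge1$, the *$K$-restriction* $C_K$ is the FSM whose states are the configurations $qw$ with $1\le|w|\le K$, with initial state $q_0\bot$. A transition applies a rule of $C$ that leaves the stack nonempty, and then *forgets* the lowest symbol if there are $K+1$.

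In an infinite run of $C$, call an occurrence of a symbol on the stack *transient* if it is popped later. The effective stack height of [3] is one more than the number of transient symbols.

**Lemma 4.** *$L(C_K)\subseteq L(C)$. Moreover, if an infinite run of $C$ from $q_0\bot$ always has fewer than $K$ transient symbols, then its label is in $L(C_K)$.*

*Proof.* The rules used by a run of $C_K$ also form a run of $C$, since the stored word is always a nonempty prefix of the real stack.

Conversely, let $C_K$ follow the given run. It forgets a symbol only when $K$ symbols lie above it. One of these is never popped, so the forgotten symbol never returns to the top. The stack of an infinite run is never empty. Thus its top symbol is always stored, and $C_K$ can follow every step. ∎

### 4.2 The Reduction Theorem

From now on, $N=2|Q|^2|\Gamma|+1$.

**Theorem 3 (Reduction Theorem).** *$\mathcal N(C)\ne\emptyset$ iff $\mathcal N(C_N)\neq\emptyset$. There is a family of instances for which this equivalence, with $C_K$ in place of $C_N$, requires $K\in\Omega(|Q|^2|\Gamma|)$.*

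**Theorem 4.** *MC(PDM, PDM) is in NEXPTIME and is PSPACE-hard. For one-counter contributors it is NP-complete.*

*Proof of Theorem 4.* Apply Theorem 2 to $C_N$, which has exponential size. If $\Gamma=\{\bot,1\}$, the reachable states of $C_N$ have the form $q1^i$ or $q1^i\bot$, so there are only polynomially many. For hardness, see Appendix A.1. ∎

Theorem 3 needs one more lemma, which concerns a single run of a single machine.

**Lemma 5 (Thinning Lemma).** *Let $v\in L(C)$ and $a\in\Sigma_C$. One can delete letters from $v$ to obtain a word of $L(C_N)$, while keeping the first occurrence of $a$ if there is one, and infinitely many occurrences of $a$ if there are infinitely many.*

*Proof.* Fix a run on $v$, viewed as a sequence of rules. A *block* is a segment that starts with a push and ends with the matching pop. Two blocks are nested or disjoint. Every block lies in a maximal one, because only finitely many blocks start before it.

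In each maximal block that has an $a$-step, mark the first such step. Replace each maximal block by a shortest subsequence of it that is a block between the same two configurations and contains the marked step, if any. The result is an infinite run. It keeps the first $a$. Since blocks are finite, it also keeps infinitely many $a$'s if $v$ has infinitely many.

In the new run, every transient symbol is pushed inside the current maximal block. By Lemma 4, it suffices to show that a shortened block never has $N$ of its own symbols on the stack at once.

Suppose it does. For each of these $N$ symbols $\gamma$, let its *span* consist of the steps after its push, up to and including its pop. Let its *type* be $(p,\gamma,p')$, where $p$ and $p'$ are the states before and after the span. The span never inspects the stack below $\gamma$, so it leads from $p\gamma w$ to $p'w$ for every $w$. Spans of equal type are therefore interchangeable.

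Since $N>2|Q|^2|\Gamma|$, three of the symbols have the same type. Their spans are nested, say $J_1\supsetneq J_2\supsetneq J_3$. Replacing $J_1$ by $J_2$ gives a shorter block between the same configurations, and so does replacing $J_2$ by $J_3$. The deleted sets $J_1\setminus J_2$ and $J_2\setminus J_3$ are disjoint, so one of the two replacements deletes no marked step. This contradicts minimality. ∎

*Proof of Theorem 3.* Lemma 4 gives $\mathcal N(C_N)\subseteq\mathcal N(C)$. Conversely, let $s\in\mathcal N(C)$. By Lemma 3, $C$ supports $s$. We check that $C_N$ does too.

- (S1) Let $xa$ be a prefix of $s$ with $a\in\Sigma_C$. Some $v\in L(C)$ has a prefix $ua$ with $u\sqsubseteq x$. Thinning $v$ for $a$ keeps its first $a$, so $C_N$ has a trace $u'a$ with $u'\sqsubseteq u\sqsubseteq x$.
- (S2) Let $v\sqsubseteq s$ be a word of $L(C)$ with infinitely many $a$'s. Thinning it for $a$ gives a word $v'\sqsubseteq v\sqsubseteq s$ of $L(C_N)$ with infinitely many $a$'s.

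Since $L(C)\neq\emptyset$, thinning also shows that $L(C_N)\neq\emptyset$. So $C_N$ can be made non-blocking without changing its language, and the Support Theorem gives $\mathcal N(C_N)\ne\emptyset$.

The family showing that $N$ has the optimal order is given in Appendix A.2. ∎

## 5 MC(PDM, PDM) is in PSPACE

This section is not needed for the results of [3]. It shows that the same characterization yields the sharper bound of [5].

**Theorem 5.** *MC(PDM, PDM) is PSPACE-complete.*

*Proof.* Hardness is part of Theorem 4. For membership, Savitch's theorem allows us to use nondeterminism.

Reject if $L(C_N)=\emptyset$. Otherwise we test condition (3) of Theorem 1 for the non-blocking part of $C_N$. Let $M$ be an exponential bound on its number of states. Its states, its transitions and the sets $\mathit{Cyc}(a,R)$ can all be recognized in polynomial space by graph search. Guess $h$ and $R$, and perform test (iii) from the proof of Theorem 2. It remains to decide whether $\mathit{Stem}_h$ contains an $R$-ready word.

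*An automaton for ready words.* Let $k=2|\Sigma_C|$. Define a finite automaton $B$ whose states are the $k$-tuples of contributor states, with all components initial at the start. Letters of $\Sigma_D$ leave the tuple unchanged. A letter $a\in\Sigma_C$ can be read only if some component has an outgoing $a$-transition. Each component then either stays or takes an $a$-transition. A tuple is final if it has a component in $\mathit{Cyc}(a,R)$ for each $a\in R$.

After reading $x$, all components lie in $\mathit{Reach}(x)$. So $B$ accepts only $R$-ready words.

Conversely, let $x$ be $R$-ready. For each $a\in\mathit{Cont}(x)$, let one component move, before the first $a$, to a state with an outgoing $a$-transition, and stay there. For each $a\in R$, let another component move to $\mathit{Cyc}(a,R)$ and stay there. Unused components never move. All these paths can be chosen simple, because removing a cycle replaces the label by a subword. Hence $B$ accepts $x$ by a run that changes state fewer than $kM$ times.

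*Intersecting with the stems.* Take a grammar for $\mathit{Stem}_h$ in Chomsky normal form. For a nonterminal $X$, states $t,t'$ of $B$ and $d\ge0$, the procedure $\mathrm{Test}(X,t,t',d)$ chooses one of three options, and fails if the chosen option does not apply.

- (a) Succeed if there are a production $X\to a$ and a transition $t\xrightarrow{a}t'$.
- (b) Succeed if $t=t'$ and $X$ derives a word all of whose letters label self-loops at $t$. This is an emptiness test for a grammar of polynomial size.
- (c) If $d>0$, guess a production $X\to YZ$ and a state $t''$. Choose one of the triples $(Y,t,t'')$ and $(Z,t'',t')$ and test it with parameter $d-1$. If that succeeds, test the other with parameter $d$, by a tail call.

If the procedure succeeds, then $X$ derives a word leading from $t$ to $t'$.

Conversely, suppose that $X$ derives a word with a run from $t$ to $t'$ that changes state fewer than $2^d$ times. We show by induction on the derivation that the procedure can succeed. If the state never changes, use (b). If the word is a single letter, use (a). Otherwise $d>0$, and one of the two children of the root accounts for fewer than $2^{d-1}$ changes. Use (c), with that child first.

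So it suffices to call Test on the start symbol, the initial tuple, a guessed final tuple, and $d=\lceil\log_2(kM)\rceil$. A tail call reuses its frame. Thus at most $d+1$ frames, each of polynomial size, are stored at any time. ∎

## Appendix

### A.1 Hardness in Theorems 2 and 4

Like [3], we use the following result of [4]. Given a leader, a contributor and a value $\#$, deciding whether $w_c(\#)$ occurs in some finite computation, with some number of contributors, is NP-hard for FSMs and PSPACE-hard for PDMs.

The machines of [4] may have silent moves, and may replace the top symbol by a word. For PDMs, add a new bottom symbol that is never popped, and split every rule into single pushes and pops, using silent moves and new states. Next, let the leader begin by writing a fresh value, and replace each silent move by reads of all values. No original read accepts the fresh value, so the answer is unchanged.

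Now take two more fresh values, $\mathit{yes}$ and $\mathit{idle}$.

- Each contributor rule that writes $\#$ gets a twin that writes $\mathit{yes}$.
- The leader may at any time read $\mathit{yes}$ and enter a sink, where it writes $\mathit{yes}$ forever.
- A contributor may at any time read $\mathit{idle}$ and enter a sink, where it reads $\mathit{idle}$ forever.

Nobody writes $\mathit{idle}$. The last item only ensures that the label of every finite contributor run is a trace. Let $A$ accept the words with infinitely many occurrences of $w_d(\mathit{yes})$.

If $w_c(\#)$ can occur, its twin lets the leader enter its sink, so an execution exists. Conversely, in an execution the first write of $\mathit{yes}$ is made by a contributor, which could have written $\#$ instead. This proves NP-hardness for FSMs and PSPACE-hardness for PDMs.

FSMs are special cases of one-counter machines and of PDMs, so the other NP lower bounds follow. The bounds also hold when every PDM rule must push or pop, as in [3]: the added rules, and the transitions of an FSM, can push dummy symbols. The leader's initial write can serve as the push of its original start symbol.

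### A.2 Optimality in Theorem 3

We adapt the example of [3]. Let $n\ge2$, and let $m\ge1$ be coprime to $n(n+1)$. The contributor has stack alphabet $\{\bot,1,\dots,m\}$ and works in three phases.

1. It pushes $1,2,\dots,m,1,2,\dots$, counting its pushes modulo $n$. It may start the next phase when the count is $0$ and $m$ is on top.
2. It pops symbols other than $\bot$, counting its pops modulo $n+1$. It may start the next phase when the count is $0$ and $\bot$ is on top.
3. It pushes forever.

Steps of the third phase write $1$, and all other steps write $0$. The leader reads $1$ forever, and $A$ accepts every word.

The third phase is reached exactly when the number of symbols pushed in the first phase, and then popped, is a positive multiple of $n(n+1)m$. Hence $\mathcal N(C)\neq\emptyset$. If $K\le n(n+1)m$, then $C_K$ forgets $\bot$ on any such run. It never enters the third phase, so $\mathcal N(C_K)=\emptyset$. Since $|Q|=2n+2$ and $|\Gamma|=m+1$, the equivalence requires $K\in\Omega(|Q|^2|\Gamma|)$. ∎
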